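\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the KL Dissipation Formula\\ for Langevin Diffusions with a Moving Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $q_t$ be the density at time $t$ of a Langevin diffusion with drift $\nabla\log p_t$. Habring justified the formula for $\frac{\mathrm d}{\mathrm dt}\KL(q_t|p_t)$ at almost every time by means of regularity theory and two-sided Gaussian bounds for Fokker--Planck equations. We give a shorter proof that uses neither. We add Gaussian noise to the process and lower its amplitude over time. A single identity for the noisy process then yields the a priori bounds and, in one limit, the formula. The initial law only needs a finite second moment. A separate supplement shows that the formula holds at every positive time.
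\end{abstract}

\noindent\textbf{Keywords:} Langevin diffusion, annealing, Kullback--Leibler divergence, Fisher information.

\section{Introduction}
Given probability measures $\pi_t$ on $\R^d$ with positive densities $p_t$, we study the law $\mu_t$ of the solution of
\begin{equation}\label{eq:sde}
  \mathrm dX_t=b_t(X_t)\dd t+\sqrt2\dd W_t,\qquad b_t:=\nabla\log p_t,
\end{equation}
where $W$ is a standard Brownian motion independent of $X_0$.

\begin{assumption}\label{ass}
There are $L,c,\alpha,\beta>0$ such that the following hold for all $t>0$ and $x,y\in\R^d$.
\begin{itemize}
  \item Regularity: $p\in C^1(\R^d\times(0,\infty))$.
  \item Lipschitz drift: $|b_t(x)-b_t(y)|\le L|x-y|$.
  \item Speed of the target: $|\partial_t\log p_t(x)|\le c(1+|x|^2)$.
  \item Dissipative drift: $-x\cdot b_t(x)\ge\alpha|x|^2-\beta$.
  \item Initial law: $\E|X_0|^2<\infty$.
\end{itemize}
\end{assumption}

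This is the setting of Habring \cite{H} with its misprints corrected. The factor $\sqrt2$ is the one in the abstract and the Fokker--Planck equation of \cite{H}. The second and third conditions are printed there for $p_t$ instead of $\log p_t$. The theorem fails in that form (Remark~\ref{rem:log}), and the sequel \cite[Assumption~3.2]{HZ} imposes both conditions on $\log p_t$, as we do. The last condition is not listed in \cite{H}. It costs no generality, because without it $\KL(\mu_t|\pi_t)=\infty$ for all $t>0$ (Remark~\ref{rem:moment}).

Dissipativity at the unit vector in the direction of $b_t(0)$ gives $|b_t(0)|\le L+\beta$. So the drift is Lipschitz and of linear growth, uniformly in $t$, and \eqref{eq:sde} has a unique strong solution. For $t$ in a compact subset of $(0,\infty)$ we have
\begin{equation}\label{eq:growth}
  |\log p_t(x)|+|\partial_t\log p_t(x)|+|b_t(x)|^2\le C(1+|x|^2),
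  \qquad \E\sup_t|X_t|^2<\infty .
\end{equation}
We need no further information about $\mu_t$. Even the existence of a density $q_t$ will come out of the proof.

\section{Main result}
Formally, $q_t$ solves $\partial_tq_t=\nabla\cdot(q_t\nabla\log\frac{q_t}{p_t})$, and an integration by parts suggests
\begin{equation}\label{eq:goal}
  \frac{\mathrm d}{\mathrm dt}\KL(\mu_t|\pi_t)
  =-\int q_t\Big|\nabla\log\frac{q_t}{p_t}\Big|^2\dd x-\int q_t\,\partial_t\log p_t\dd x .
\end{equation}
Here $\nabla\log(q_t/p_t)$ means $\nabla q_t/q_t-b_t$ on $\{q_t>0\}$, with the weak gradient $\nabla q_t$, and $0$ elsewhere. The formula underlies the convergence analyses in \cite{VW,CKSV}. It is proved for almost every $t$ in \cite{H}, and again in \cite[Lemma~4.2]{HZ}. The proof in \cite{H} imports continuity of $q$, Gaussian upper and lower bounds, and square integrability of $\nabla q$ from the theory in \cite{BKRS}. It then mollifies in space and time, inserts a cutoff, and takes two successive limits. Identities of this type can also be obtained from Wasserstein chain rules \cite{AGS,CFM}, once the Fisher information is under control, or from time reversal of diffusions \cite{KST}.

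Our argument is closest to that of Bogachev, R\"ockner and Shaposhnikov \cite[Theorem~2.1]{BRS}, who convolve with a Gaussian of fixed width to bound the Fisher information when the initial entropy is finite. We write the error in the drift as a conditional expectation, as \cite{VW} do for the Euler scheme. We pass to the limit by convexity and lower semicontinuity, as in \cite{AGS,CFM}. What we add is a width that depends on time. It starts at order one, where the divergence is trivially bounded, and shrinks to $\eps$ at a cost that is bounded uniformly in $\eps$. No theorem from these works is used. Besides It\^o's formula and basic real analysis, we only need that $\KL(\cdot|\pi_t)$ is nonnegative and lower semicontinuous under weak convergence.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold. Then $\KL(\mu_t|\pi_t)<\infty$ for every $t>0$, the density $q_t$ lies in $W^{1,1}(\R^d)$ for almost every $t$, and for all $0<\tau_1<\tau_2$,
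\begin{equation}\label{eq:main}
  \KL(\mu_{\tau_2}|\pi_{\tau_2})-\KL(\mu_{\tau_1}|\pi_{\tau_1})
  =-\int_{\tau_1}^{\tau_2}\!\!\int q_t\Big(\Big|\nabla\log\frac{q_t}{p_t}\Big|^2+\partial_t\log p_t\Big)\dd x\dd t,
\end{equation}
where both terms on the right are integrable. In particular, $t\mapsto\KL(\mu_t|\pi_t)$ is locally absolutely continuous on $(0,\infty)$ and satisfies \eqref{eq:goal} almost everywhere.
\end{theorem}

\begin{proof}
Fix $\tau_0\in(0,\tau_1)$ and let $\eps\in(0,1]$. All times lie in $[\tau_0,\tau_2]$. Constants are uniform in time, and only those written $C_\eps$ depend on $\eps$.

\paragraph{Adding noise}
Let $Z$ be a standard Gaussian vector independent of $X$, let $g_\sigma$ be the density of $\sigma Z$, and put
\[
  Y_t=X_t+\sigma_tZ,\qquad \sigma_t=\eps+\max(\tau_1-t,0)^2 .
\]
The density of $Y_t$ is $u_t(y)=\E\,g_{\sigma_t}(y-X_t)>0$. Since $\partial_\sigma g_\sigma=\sigma\Delta g_\sigma$, It\^o's formula for $g_{\sigma_t}(y-X_t)$ gives
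\begin{equation}\label{eq:flux}
  \partial_tu_t=\nabla\cdot(u_tv_t),\qquad\text{where}\quad
  u_tv_t:=(1+\sigma_t\dot\sigma_t)\nabla u_t-(b_t\mu_t)*g_{\sigma_t}.
\end{equation}
This holds classically: the Gaussian has bounded derivatives, so by \eqref{eq:growth} and dominated convergence $u$, $uv$ and their space derivatives are jointly continuous. Set $h=\log(u/p)$ and $e=v-\nabla h$. Bayes' rule and $\nabla g_\sigma(x)=-xg_\sigma(x)/\sigma^2$ give $\nabla\log u_t(Y_t)=-\E[Z\mid Y_t]/\sigma_t$ and
\[
  v_t(Y_t)=-\E\big[b_t(X_t)+(\sigma_t^{-1}+\dot\sigma_t)Z\mid Y_t\big],\qquad
  e_t(Y_t)=\E\big[b_t(Y_t)-b_t(X_t)-\dot\sigma_tZ\mid Y_t\big].
\]
Conditional expectation is a contraction in $L^2$, so
\begin{equation}\label{eq:error}
  \int u_t|v_t|^2\dd y\le C_\eps,\qquad
  \int u_t|e_t|^2\dd y\le d\,(L\sigma_t+|\dot\sigma_t|)^2 .
\end{equation}

\paragraph{The identity for the noisy process}
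By \eqref{eq:flux} and $\nabla h=v-e$ we have, pointwise,
\[
  \partial_t(uh-u)=\nabla\cdot(huv)-u\big(|v|^2-v\cdot e+\partial_t\log p\big).
\]
Moreover $|h_t(y)|\le C_\eps(1+|y|^2)$. This follows from \eqref{eq:growth}, the bound $u_t\le C_\eps$, and Jensen's inequality $\log u_t(y)\ge\E\log g_{\sigma_t}(y-X_t)$. Hence, by \eqref{eq:growth}, \eqref{eq:error} and Cauchy--Schwarz, the last term in the display and the function $|huv|/(1+|y|)$ are integrable in space and time. As $\int_0^\infty(1+R)^{-1}\dd R=\infty$, the integral of $|huv|$ over $\partial B_R\times[\tau_0,\tau_2]$ tends to $0$ along some sequence $R\to\infty$. Integrate the display over $B_R\times[s,t]$ and let $R\to\infty$ along this sequence. For $K_\eps(t):=\int u_th_t\dd y=\KL(u_t|p_t)$, the divergence theorem yields
\begin{equation}\label{eq:noisy}
  K_\eps(t)-K_\eps(s)=-\int_s^t\!\!\int u\big(|v|^2-v\cdot e+\partial_r\log p\big)\dd y\dd r .
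\end{equation}

\paragraph{A uniform bound}
Since $\sigma_{\tau_0}\ge(\tau_1-\tau_0)^2$, we have $u_{\tau_0}\le C$, and so $K_\eps(\tau_0)\le C$ by \eqref{eq:growth}. Take $s=\tau_0$ in \eqref{eq:noisy} and use $v\cdot e\le\frac12|v|^2+\frac12|e|^2$, \eqref{eq:growth} and \eqref{eq:error}. We obtain
\begin{equation}\label{eq:apriori}
  K_\eps(t)+\frac12\int_{\tau_0}^t\!\int u|v|^2\dd y\dd r\le C,
\end{equation}
and both terms on the left are nonnegative.

It remains to let $\eps\to0$ in \eqref{eq:noisy} on the interval $[\tau_1,\tau_2]$, where $\sigma_t=\eps$ and $\dot\sigma_t=0$.

\paragraph{Convergence of the left-hand side}
Let $t\in[\tau_1,\tau_2]$. As $Y_t\to X_t$, lower semicontinuity and \eqref{eq:apriori} give $\KL(\mu_t|\pi_t)\le\liminf K_\eps(t)\le C$. In particular $\mu_t$ has a density, and we take the jointly measurable version $q_t=\liminf_n\mu_t*g_{1/n}$. Conversely, $\int u_t\log u_t\le\int q_t\log q_t$ by Jensen's inequality, and $\E\log p_t(Y_t)\to\E\log p_t(X_t)$ by \eqref{eq:growth} and dominated convergence. Thus $K_\eps(t)\to\KL(\mu_t|\pi_t)$.

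\paragraph{Convergence of the right-hand side}
Let $Q=\R^d\times(\tau_1,\tau_2)$. Dominated convergence, now for $\partial_t\log p_t(Y_t)$, gives $\int_Qu\,\partial_t\log p\to\int_Qq\,\partial_t\log p$. By \eqref{eq:error} and \eqref{eq:apriori}, $|\int_Qu\,v\cdot e|\le C\eps$.

For the remaining term, \eqref{eq:apriori} provides a sequence $\eps\to0$ along which $\sqrt u\,v$ converges weakly in $L^2(Q)$ to some $w$. Also $u\to q$ in $L^1(Q)$, so $\sqrt u\to\sqrt q$ in $L^2(Q)$. Passing to the limit in $uv=(\nabla q-bq)*g_\eps$ in the sense of distributions, we find
\[
  \sqrt q\,w=\nabla q-bq .
\]
Therefore $\nabla q\in L^1(Q)$, and $\xi:=\nabla\log(q/p)$ satisfies $q\xi=\sqrt q\,w$. Now $uv=(q\xi)*g_\eps$, so Cauchy--Schwarz gives $u|v|^2\le(q|\xi|^2)*g_\eps$. Consequently
\[
  \int_Qq|\xi|^2\le\int_Q|w|^2\le\liminf\int_Qu|v|^2\le\limsup\int_Qu|v|^2\le\int_Qq|\xi|^2 .
\]
So $\int_Qu|v|^2\to\int_Qq|\xi|^2<\infty$ along our sequence, and \eqref{eq:noisy} becomes \eqref{eq:main}.
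\end{proof}

Theorem~\ref{thm} is the full conclusion reached in \cite{H}. The following supplement goes further and removes the exceptional times. Its first step is the shift coupling of Wang \cite{W}.

\begin{proposition}
Under Assumption~\ref{ass}, the right-hand side of \eqref{eq:goal} is continuous in $t>0$. Hence $t\mapsto\KL(\mu_t|\pi_t)$ is $C^1$ on $(0,\infty)$ and \eqref{eq:goal} holds for every $t>0$.
\end{proposition}

\begin{proof}
The term $\E\,\partial_t\log p_t(X_t)$ is continuous by \eqref{eq:growth} and dominated convergence. To treat the other term, fix $0<\tau_0<\tau_1<\tau_2$.

Let $t\in[\tau_0,\tau_2]$ and $|z|\le1$. On $[0,t]$, the process $X_s+sz/t$ solves \eqref{eq:sde} with $W$ replaced by $W+\int_0^\cdot\theta_s\dd s$, where
\[
  \sqrt2\,\theta_s=z/t+b_s(X_s)-b_s(X_s+sz/t),\qquad|\theta_s|\le C|z| .
\]
Let $M$ be the stochastic exponential of $-\int\theta\cdot\mathrm dW$. By Girsanov's theorem and uniqueness in law, $\E f(X_t)=\E[M_tf(X_t+z)]$ for $f\in C_c^\infty(\R^d)$. Since $\mathrm dM=-M\theta\cdot\mathrm dW$ and $\E M_s^4\le C$, the Burkholder--Davis--Gundy inequality gives $\|M_t-1\|_{L^4}\le C|z|$. Hence
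\[
  |\E f(X_t+z)-\E f(X_t)|\le C|z|\,\|f(X_t+z)\|_{L^{4/3}} .
\]
Dividing by $|z|$ and letting $z\to0$ along the axes, we get $|\int q_t\nabla f\dd x|\le C\|f\|_{L^{4/3}(\mu_t)}$. By duality, $\nabla q_t=q_tS_t$ with $\|S_t\|_{L^4(\mu_t)}\le C$. In particular, $\nabla\cdot(b_tq_t)=q_t(\nabla\cdot b_t+b_t\cdot S_t)$ is bounded in $L^1$.

Now let $t\in[\tau_1,\tau_2]$, $0<\delta<\tau_1-\tau_0$ and $G_s=g_{\sqrt{2s}}$. It\^o's formula for $(G_{t-s}*f)(X_s)$ gives
\[
  q_t=G_\delta*q_{t-\delta}-\int_0^\delta G_s*\nabla\cdot(b_{t-s}q_{t-s})\dd s .
\]
As $\|G_s\|_{W^{1,1}}\le C/\sqrt s$, the integral has $W^{1,1}$ norm at most $C\sqrt\delta$. The first term equals $\E\,G_\delta(\cdot-X_{t-\delta})$, which is continuous in $t$ with values in $W^{1,1}$. So $t\mapsto q_t\in W^{1,1}$ is continuous, being a uniform limit of continuous maps.

If $t_n\to t$, then $q_{t_n}\to q_t$ in $L^1$ and $\xi_{t_n}\to\xi_t$ in $\mu_t$-measure, where again $\xi=\nabla\log(q/p)$. Thus $t\mapsto\int q_t\min(|\xi_t|^2,N)\dd x$ is continuous for each $N$. As $N\to\infty$, these functions converge uniformly on $[\tau_1,\tau_2]$ to $\int q_t|\xi_t|^2\dd x$, because the variables $|\xi_t(X_t)|^2\le2|S_t(X_t)|^2+C(1+\sup_s|X_s|^2)$ are uniformly integrable.
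\end{proof}

We close with the two claims about the hypotheses made in the introduction. Neither is used in the proofs above.

\begin{remark}[The second moment is necessary]\label{rem:moment}
Assume the first four conditions, and let $\KL(\mu_t|\pi_t)<\infty$ for one $t>0$. Dissipativity gives $\int e^{\alpha|x|^2/4}\dd\pi_t<\infty$, so $\E|X_t|^2<\infty$ by the Donsker--Varadhan inequality. Gronwall's lemma, applied pathwise and backward in time, gives $|X_0|\le C(1+|X_t|+\sup_{s\le t}|W_s|)$. Hence $\E|X_0|^2<\infty$.
\end{remark}

\begin{remark}[Bounds on $p_t$ do not suffice]\label{rem:log}
As printed, \cite{H} asks that $\nabla p_t$ be uniformly Lipschitz and that $|\partial_tp_t|\le c|x|^2$. This admits the stationary solution $q_t=p_t\propto e^{-|x|^4}$, which violates the Gaussian lower bound used in the proof there. It also admits a counterexample to \eqref{eq:goal}.

Let $d=1$ and $\omega_n=e^{n^2/2}$. Choose $\phi\in C_c^\infty((0,1))$ with $0\le\phi\le\frac12$ and $\phi=\frac12$ on $[\frac13,\frac23]$, and set
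\[
  p_t(x)=g_1(x)\Big(1+\sum_{n\ge1}\big(\phi(x-n)-\phi(-x-n)\big)\sin(\omega_nt)\Big).
\]
This is a smooth positive probability density with $|\partial_x^2p_t|\le C$, $|\partial_tp_t|\le x^2$ and $|b_t(x)+x|\le C$, so all the printed hypotheses hold. Take $X_0\sim\mathcal N(0,30)$ and $t\in(0,1)$. With drift $-x$, the law at time $t$ would be a centered Gaussian $\nu_t$ with variance in $[4,30]$. Girsanov's theorem and Cauchy--Schwarz give $\nu_t(A)^2\le C\mu_t(A)$ for Borel sets $A$. So each of the two intervals $\pm[n+\frac13,n+\frac23]$ has $\mu_t$-mass at least $e^{-(n+1)^2/4}/C$. On these two intervals $\partial_t\log p_t$ has opposite signs and modulus at least $\omega_n|\cos(\omega_nt)|/3$. The measure of $\{t\in(0,1):|\cos(\omega_nt)|<1/n\}$ tends to $0$, so almost every $t$ satisfies $|\cos(\omega_nt)|\ge1/n$ for infinitely many $n$. For all such $t$, the last integral in \eqref{eq:goal} has the form $\infty-\infty$.
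\end{remark}

\end{document}
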